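# Short Sealed Bids Cannot Insure Risk-Averse Subadditive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous first-price auctions have price of anarchy 2 for risk-neutral agents with independent subadditive valuations. We show that no sealed-bid auction with short bids keeps a constant guarantee under risk aversion, where welfare is revenue plus the agents' certainty equivalents. For a fixed number $n$ of agents and $m\to\infty$ items, every auction with bids of $2^{o(m)}$ bits loses a factor of $n-o(1)$ in the worst case. This is what one loses by ignoring the bids and giving everything to one agent. The bound holds for the best equilibrium, for i.i.d. valuations from a known prior, and for the common utility function $1-e^{-x}$. In terms of $m$, the loss is $\Omega(\log\log m/\log\log\log m)$ for bids of up to $2^{m^{3/4}}$ bits.

We also give two prior-dependent mechanisms for independent subadditive valuations with $B$-bit integer values and arbitrary increasing concave utilities. The first has sealed bids of $\max\{m,B\}$ bits and an equilibrium within a factor of $O(\log\log m)$ of the optimum. The second uses two rounds of short messages and has an equilibrium within a factor of $2+\varepsilon$.

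## 1 Introduction

A central lesson of price-of-anarchy analysis is that short bids suffice for selling many items. Suppose that $m$ items are sold in simultaneous first-price auctions to agents with independent subadditive valuations. Then every Bayes-Nash equilibrium attains half of the optimal welfare [11], although each agent describes her $2^m$ values by only $m$ numbers. In return she accepts uncertainty about the bundle she will get. The guarantee assumes that she does not mind this uncertainty.

Kesselheim and Kodric [13] asked which simple mechanisms keep their guarantees when agents do mind. They showed that smoothness bounds survive up to a factor of 2 if the smoothness deviations never give a negative payoff, and that the all-pay auction can be arbitrarily bad.

Their negative result concerns one format, so a designer can escape it by choosing another. Their positive result uses a normalization under which the utility of a free bundle equals its value. Agents are then neutral toward lotteries over free bundles, which is a basic risk in any multi-item auction. This leaves the following question: *Does any simple mechanism keep the guarantee when agents are averse to this risk as well?*

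We use the standard expected-utility model, in which an agent applies a concave function to her value minus her payment. Like [13], we count the agents' risk aversion in the welfare. To avoid a normalization, we measure each agent's gain in money, by her *certainty equivalent*. This is the sure amount that she finds as good as taking part.

With unrestricted bids and a known prior, risk aversion costs nothing under this measure. The seller can run the VCG mechanism and insure every agent completely [6]. We study how much of this insurance is possible with short bids.

### 1.1 Our Contribution

Our main result applies to all sealed-bid mechanisms at once. They may be randomized, computationally unbounded and tailored to the prior, and they may pay the agents.

**Main Result 1.** *Fix $n\ge2$ and $\varepsilon>0$. For all large $m$, there is an instance with $n$ agents, i.i.d. subadditive valuations and utility function $1-e^{-x}$ with the following property. In every sealed-bid mechanism with bids of at most $2^{cm}$ bits, where $c=c(n,\varepsilon)>0$, every strategy profile has certainty-equivalent welfare at most $\mathrm{OPT}/((1-\varepsilon)n)$.*

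The factor $n$ is tight, because it is achieved by giving all items to one agent. If $n$ may grow with $m$, we obtain a loss of $\Omega(\log\log m/\log\log\log m)$.

The theorem also has a consequence that does not depend on how welfare is measured. On the same instance, with voluntary participation, risk aversion lowers the revenue attainable with short sealed bids by a factor of almost $n$ (Corollary 12).

The agents in our instance want almost disjoint sets, so it is easy to find a good allocation. The difficulty is to *certify* that it is good. We show that an agent can only be credited with the lowest value that her bundle has for any type sending the same message. We then construct valuations for which these lowest values add up to little more than the value of a single agent.

The dependence on $m$ is tight up to a factor of $\log\log\log m$.

**Main Result 2.** *For every independent prior over subadditive valuations with $B$-bit integer values and increasing concave utilities, some sealed-bid mechanism with bids of $\max\{m,B\}$ bits has a Bayes-Nash equilibrium with welfare $\Omega(\mathrm{OPT}/\log\log m)$.*

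The barrier disappears if agents may speak twice.

**Main Result 3.** *Under the same assumptions, and for every $\varepsilon>0$, some two-round mechanism has a Bayes-Nash equilibrium with welfare at least $\mathrm{OPT}/(2+\varepsilon)$. Each agent sends $m$ bits in the first round and $B+1$ bits in the second.*

The scope of these results is as follows.

- Main Result 1 does not bound the sum of values or the normalized welfare of [13]. It needs a number of items that is doubly exponential in $O(n\log n)$, for fixed $\varepsilon$.
- The mechanisms of Main Results 2 and 3 depend on the prior and may pay agents in some outcomes. We prove their guarantees for one equilibrium and make no claim about running time.

### 1.2 Related Work

The closest work is [13], which builds on the smoothness framework of Syrgkanis and Tardos [16]. The survey [15] lists the price of anarchy under risk aversion as an open direction, and Zhuang, Wang and Wang [17] study it for the single-item first-price auction. Insurance through payments goes back to Eső and Futó [8]. Dughmi and Peres [6] use it to make any Bayesian incentive compatible direct mechanism robust to risk aversion.

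Roughgarden [14] derives price-of-anarchy lower bounds for all simple mechanisms from communication complexity. For risk-neutral subadditive agents, such bounds cannot exceed 2, by [11]. Dobzinski, Nisan and Oren [5] and Assadi [2] prove polynomial lower bounds for simultaneous protocols, but these rely on correlated inputs. Our types are independent. Braverman, Mao and Weinberg [3] separate finding a good allocation from deciding its value, for two XOS agents and by a constant factor. We know of no earlier super-constant separation between risk-neutral and risk-averse agents that holds for all mechanisms with short bids.

Our lower bound borrows several tools. Set-cover valuations are a standard source of hard subadditive instances (see [9]). Hiding a relevant input among many decoys appears in [5, 2]. Claim 9 is a density-restoring partition in the style of Göös, Pitassi and Watson [12]. Digraphs as in Lemma 5 were shown to exist by Anbalagan et al. [1], and we include a construction because we need a bound on their size.

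Main Result 2 uses the dual prices and the telescoping sum of Dütting, Kesselheim and Lucier [7]. Here the dual prices serve as refunds. Main Result 3 uses the symmetry idea behind Feige's rounding [10], the analysis of [11], and the mirror lemma of Correa and Cristi [4].

## 2 Preliminaries

### 2.1 Setting

There are $n$ agents and a set $[m]$ of items. The type $\theta_i$ of agent $i$ determines two objects:

- a monotone, subadditive valuation $v_i\colon 2^{[m]}\to\{0,\dots,2^B-1\}$ with $v_i(\emptyset)=0$;
- a concave, strictly increasing function $h_i\colon\mathbb R\to\mathbb R$.

If she receives $T_i$ and pays $p_i$, her *payoff* is $v_i(T_i)-p_i$ and her utility is $h_i(v_i(T_i)-p_i)$. Types are drawn independently from commonly known distributions with finite support.

In a *$b$-bit sealed-bid mechanism*, the agents simultaneously choose one of at most $2^b$ actions each. The mechanism then determines disjoint sets $T_i$ and payments $p_i\in\mathbb R$, and this outcome is final. The mechanism may use public and private coins, provided that payments are integrable for every action profile. Simultaneous item auctions with discretized bids are an example.

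We write $\log$ for the base-2 logarithm, and $y(S)=\sum_{j\in S}y_j$ for a vector $y\in\mathbb R^m$.

### 2.2 Solution Concepts

A strategy maps types to possibly random actions. A strategy profile is a *Bayes-Nash equilibrium* if no type can increase her expected utility by deviating. Participation is *voluntary* if each agent has a strategy under which she always pays zero. This holds in all mechanisms that we design.

Our lower bound on the welfare loss holds for every strategy profile. It even allows the agents' coins to be correlated, as long as they are independent of the types. It therefore bounds the price of stability as well as the price of anarchy.

## 3 Welfare under Risk Aversion

For a strategy profile, the certainty equivalents and the social welfare are

$$\mathrm{CE}_i(\theta_i)=h_i^{-1}\big(\mathbb E[h_i(v_i(T_i)-p_i)\mid\theta_i]\big),\qquad \mathrm{SW}=\sum_i\mathbb E[\mathrm{CE}_i(\theta_i)+p_i].$$

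For risk-neutral agents, $\mathrm{SW}$ is the expected sum of values. For $h_i(x)=1-e^{-x}$, we have $\mathrm{CE}_i=-\ln\mathbb E[e^{p_i-v_i(T_i)}\mid\theta_i]$. A sure transfer then changes a certainty equivalent by exactly its amount, so $\mathrm{SW}$ is the total surplus that the parties can divide.

Let $\mathrm{OPT}$ be the expected maximum of $\sum_i v_i(T_i)$ over all allocations. Jensen's inequality gives $\mathrm{SW}\le\mathrm{OPT}$, and VCG with insurance attains equality [6]. Giving all items for free to the agent with the largest $\mathbb E[v_i([m])]$ exposes nobody to risk and yields $\mathrm{SW}\ge\mathrm{OPT}/n$.

We now relate welfare to a communication problem. A *protocol* consists of deterministic maps $\mu_i$ from types to messages, together with a rule that maps message profiles to disjoint sets $T_1,\dots,T_n$. The *certified value* of a set $S$ under a message $a$ of agent $i$ is the minimum of $v_i(S)$ over her types that send $a$. The *certified welfare* is the expected sum of the certified values of the sets $T_i$.

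**Lemma 1.** *Suppose that $h_i(x)=1-e^{-x}$ for all types and that all values lie in $[0,V]$. Let $k$ be a positive integer. For every strategy profile of a $b$-bit sealed-bid mechanism, there is a protocol with at most $k2^b$ messages per agent whose certified welfare is at least $\mathrm{SW}-n(V/k+m\ln2)$.*

*Proof.* Since $-\ln$ is convex, conditioning on all coins can only increase the expected certainty equivalents. We may therefore fix the coins and assume that the mechanism and the strategies are deterministic.

Fix an agent $i$ and an action. By independence, all her types that choose this action face the same distribution of $(T_i,p_i)$. Their certainty equivalents thus lie in an interval of length $V$. Split it into $k$ equal parts. Her message consists of the action and the part that contains her certainty equivalent.

Let $\theta$ and $\theta'$ send the same message, and let $v'$ be the valuation of $\theta'$. Condition all probabilities on this message. For every $S$ with $\Pr[T_i=S]>0$, Jensen's inequality gives

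$$e^{-\mathrm{CE}_i(\theta')}\ge\Pr[T_i=S]\cdot\exp\big(\mathbb E[p_i\mid T_i=S]-v'(S)\big).$$

It follows that

$$\mathrm{CE}_i(\theta)+\mathbb E[p_i\mid T_i=S]\le v'(S)+\frac Vk+\ln\frac1{\Pr[T_i=S]}.$$

Minimize over $\theta'$, separately for each $S$, and then average over $S$. The last term becomes the entropy of $T_i$, which is at most $m\ln 2$. Averaging over $\theta$ and summing over $i$ proves the lemma. ∎

## 4 Sealed Bids Lose a Factor of $n$ (Main Result 1)

**Theorem 2.** *Let $n\ge2$, and let $1/\varepsilon\ge20$ be an integer. There is a number $C$ with $\log\log C=O(n\varepsilon^{-2}\log(n/\varepsilon))$ such that the following holds for all $m\ge C^4$ and $V=nm/\varepsilon$. There is an i.i.d. instance with subadditive valuations, values in $\{0,\dots,V\}$ and $h_i(x)=1-e^{-x}$ in which*

1. *$\mathrm{OPT}\ge(1-4\varepsilon)nV$, and*
2. *every strategy profile of every $b$-bit sealed-bid mechanism with $b\le2^{m/C}$ has $\mathrm{SW}\le(1+10\varepsilon)V$.*

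The two bounds differ by a factor of at least $(1-14\varepsilon)n$. Taking $\varepsilon=1/20$ and the largest $n$ with $C^4\le m$ gives the following.

**Corollary 3.** *For all large $m$, there is such an instance on which every sealed-bid mechanism with bids of at most $2^{m^{3/4}}$ bits loses a factor of $\Omega(\log\log m/\log\log\log m)$.*

The idea is as follows. Each agent essentially wants one small set of items, and these sets overlap only slightly. Losing the overlap is almost always harmless. However, her type also contains a huge number of imaginary profiles of opponents. A bundle can be worth very little if it loses the overlap to one of these profiles. A short message cannot rule out that her real opponents are among them.

The main obstacle is subadditivity. If a few worthless bundles cover the desired set, then that set is worthless too. The construction is designed to prevent such covers.

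### 4.1 Building Blocks

We use the parameters

$$k=\frac n\varepsilon,\quad \eta=\frac1k,\quad L=\frac k\varepsilon,\quad t=nk,\quad D=t^L+1,\quad w=k^{7D},\quad C=w^{k+3},\quad \Lambda=2^{m/C}.$$

Let $U$ be a set of $2^{\lfloor m/w^2\rfloor}$ *labels*. Each label $u$ will name a set $A_u\subseteq[m]$ that contains about an $\eta$ fraction of the items. For $X\subseteq U$ and $S\subseteq[m]$, put

$$d_X(S)=\frac{k^{|X|}}m\,\Big|S\cap\bigcap_{u\in X}A_u\Big|.$$

This is additive in $S$. It measures the share that $S$ has in the intersection named by $X$. The next three lemmas are proved in Appendix A.

**Lemma 4.** *The sets $A_u$ can be chosen so that:*

*(a) $|d_X([m])-1|\le\eta$ whenever $|X|\le D$.*

*(b) For every $T\subseteq[m]$, there is a set $K(T)$ of at most $w$ labels such that $|d_X(T)-d_{X\cap K(T)}(T)|\le\eta$ whenever $|X|\le D$.*

**Lemma 5.** *There is a digraph with at most $2^{w^{k+2}}$ vertices that has no closed walk of length between $1$ and $k$, and in which any set of at most $w$ vertices has a common in-neighbor.*

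**Lemma 6.** *There is a family of at most $2^wm$ subsets of $U$ such that, whenever $Z\subseteq K\subseteq U$ and $|K|\le w$, some member $Q$ satisfies $Q\cap K=Z$.*

We call the vertices in Lemma 5 *colors* and the sets in Lemma 6 *filters*. Let $H=2wk^2$. A *kind* consists of a color and of one filter $Q_{\ell,s}$ for each $\ell\in\{0,\dots,L-1\}$ and $s\in[H]$. Let $G$ be the number of kinds, and put

$$\delta=\frac{\eta}{2G},\qquad R=\lceil3\Lambda/\delta\rceil.$$

### 4.2 The Valuations

Consider the complete $(n-1)GR$-ary tree of depth $L$, with root $o$ at depth $0$. Divide the children of $o$ into $GR$ groups of size $n-1$. A group together with all its descendants is a *branch*. Assign each kind to exactly $R$ branches.

A branch consists of $n-1$ copies of the part of the tree at depths $0,\dots,L-1$. It can therefore hold an imaginary profile of opponents, truncated by one level.

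Let $N$ be the number of nodes. The calculation in Appendix B shows that

$$N^2/|U|\le\delta/(2w). \tag{1}$$

A type is a *labeling* $\lambda$, which assigns an independent uniform label from $U$ to each node.

An *$\ell$-set* is a set of at most $t^\ell$ nodes, all of depth at most $\ell$, that contains $o$. For a branch $\beta$, let $O_\beta$ consist of $o$ and of all branches whose color is an out-neighbor of the color of $\beta$. The digraph has no loops, so $O_\beta\cap\beta=\emptyset$.

Fix a labeling $\lambda$, a set $S\subseteq[m]$, a level $\ell\in\{0,\dots,L-1\}$ and a branch $\beta$ with filters $Q_{\ell,s}$. Consider the following zero-sum game of perfect information.

1. Max chooses an $\ell$-set $I\subseteq O_\beta$.
2. An index $s\in[H]$ is drawn uniformly.
3. Min chooses a set $M\subseteq\beta$ of at most $(n-1)t^\ell$ nodes of depth at most $\ell+1$, with $\lambda(M)\subseteq Q_{\ell,s}$.
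4. Max chooses an $L$-set $J$ with $J\cap O_\beta=I$, $J\supseteq M$ and $\lambda(J\cap\beta)\subseteq Q_{\ell,s}$. He receives $d_{\lambda(J)}(S)$.

Legal moves always exist: $I=\{o\}$, $M=\emptyset$ and $J=I\cup M$, respectively. Let $\varphi^\lambda_{\beta,\ell}(S)\ge0$ be the value of the game. It is small if Min can use the imaginary opponents in $\beta$ to steer toward an intersection in which $S$ has a small share.

Define

$$\operatorname{cost}_\lambda(S)=\eta+\min_\beta\frac1L\sum_{\ell=0}^{L-1}\varphi^\lambda_{\beta,\ell}(S),\qquad g_\lambda(S)=\min\Big\{1,\ \min_{\mathcal S}\sum_{S'\in\mathcal S}\operatorname{cost}_\lambda(S')\Big\},$$

where $\mathcal S$ ranges over all families of item sets whose union contains $S$. The valuation of type $\lambda$ is $v_\lambda=\lceil Vg_\lambda\rceil$. It vanishes on $\emptyset$ and is monotone. It is subadditive because covers can be combined, and because truncating and rounding up preserve subadditivity.

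We first show that a few cheap sets cannot cover a well-spread set. The colors allow us to order games on different branches so that later moves do not disturb earlier ones. The filters make games on the same branch compatible.

**Lemma 7.** *Let $\alpha\in[0,1]$. If $d_{\lambda(J)}(S)\ge\alpha$ for every $L$-set $J$, then $g_\lambda(S)\ge(1-\varepsilon)\alpha$.*

*Proof.* A cover with at least $k$ members costs at least 1. So let $\mathcal S$ be a cover with fewer than $k$ members, and assign to each member a branch that attains the minimum in its cost.

Let $\beta_1,\dots,\beta_r$ be the distinct branches used. Their colors induce an acyclic digraph by Lemma 5. We can therefore number them so that

$$O_{\beta_a}\cap\beta_{a'}=\emptyset\quad\text{whenever }a\le a'. \tag{2}$$

Fix $\ell_0\in\{0,\dots,L-k\}$. We build random sets $J_0\subseteq\dots\subseteq J_r$ such that $J_a$ is an $(\ell_0+a)$-set, starting from $J_0=\{o\}$.

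In step $a$, let $\ell=\ell_0+a-1$ and $I_a=J_{a-1}\cap O_{\beta_a}$, and draw a fresh uniform index $s_a$. For each $S'\in\mathcal S$ assigned to $\beta_a$, take Min's optimal reply to $(I_a,s_a)$ in the game for $(S',\beta_a,\ell)$. Obtain $J_a$ by adding all these replies to $J_{a-1}$. The new nodes have depth at most $\ell+1$, and $|J_a|\le t^\ell+k(n-1)t^\ell\le t^{\ell+1}$.

The final set $J=J_r$ is an $L$-set. By (2), we have $J\cap O_{\beta_a}=I_a$. The nodes of $J\cap\beta_a$ were all added in step $a$, so their labels lie in the filter of that step. Hence $J$ is a legal last move in all of these games simultaneously.

Since $s_a$ is independent of $I_a$, every $S'$ assigned to $\beta_a$ satisfies $\mathbb E[d_{\lambda(J)}(S')]\le\varphi^\lambda_{\beta_a,\ell_0+a-1}(S')$. As $\mathcal S$ covers $S$, we get

$$\alpha\le\sum_{a=1}^r\ \sum_{S'\text{ assigned to }\beta_a}\varphi^\lambda_{\beta_a,\ell_0+a-1}(S').$$

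Sum this over $\ell_0$ and divide by $L$. Each member $S'$ appears at each level at most once, so the cover costs at least $\alpha(L-k+1)/L\ge(1-\varepsilon)\alpha$. ∎

*Proof of Theorem 2, part 1.* Give agent $i$ the set $T_i=A_{\lambda_i(o)}\setminus\bigcup_{j\ne i}A_{\lambda_j(o)}$. These sets are disjoint.

By (1), with probability at least $1-nN/|U|\ge1-\varepsilon^2$, no other agent's root label occurs in $\lambda_i$. In this case, for every $L$-set $J$ and $X=\lambda_i(J)$, Lemma 4(a) gives

$$d_X(T_i)\ge d_X([m])-\eta\sum_{j\ne i}d_{X\cup\{\lambda_j(o)\}}([m])\ge1-\eta-(n-1)\eta(1+\eta)\ge1-2\varepsilon.$$

Lemma 7 yields $v_{\lambda_i}(T_i)\ge(1-3\varepsilon)V$. Taking expectations and summing over $i$ proves the claim. ∎

### 4.3 Short Messages Certify Little

**Proposition 8.** *With respect to the valuations $g_\lambda$, every protocol with at most $2^{2\Lambda}$ messages per agent has certified welfare at most $1+8\varepsilon$.*

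*Proof.* Fix the protocol. We first show that a message leaves almost all branches nearly uniform.

A *cell* of agent $i$ is a nonempty set of labelings with the following properties.

- Its members have the same root label and send the same message.
- They agree on a set of fewer than $R$ *fixed* branches. The remaining branches are *free*.
- For a uniform member and any $r$ free branches, each joint labeling of these branches has at most $(1+\delta)^r$ times its probability under the uniform distribution.

**Claim 9.** *For each agent, there are disjoint cells that contain all but an $\eta$ fraction of the labelings.*

*Proof.* Fix the root label and a message. Let $\mathcal R$ be the set of labelings with this root label and message that are not yet in a cell. Suppose that its probability, given the root label, exceeds $(1+\delta)^{-R}$.

Choose a maximal set $F$ of branches such that some labeling $y$ of $F$ has, within $\mathcal R$, at least $(1+\delta)^{|F|}$ times its uniform probability. The empty set qualifies, so $F$ exists. Conditioning on $\mathcal R$ increases probabilities by a factor of less than $(1+\delta)^R$, so $|F|<R$. By the maximality of $F$, the members of $\mathcal R$ that agree with $y$ form a cell. Remove this cell and repeat.

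Summed over all messages, the remaining labelings have probability at most $2^{2\Lambda}(1+\delta)^{-R}\le2^{-\Lambda}\le\eta$. ∎

Every cell has a free branch of every kind. Designate one for each kind.

Suppose that $\lambda_i$ lies in a cell, and let $\beta$ be a designated branch. Write $\lambda_{-i}=(y,z)$, where $y$ consists of the other agents' labels at depths less than $L$. We regard $y$ as a labeling of $\beta$. Agent $i$'s message is constant on the cell, so the set $K=K(T_i)$ from Lemma 4 is a function of $(y,z)$.

A *witness* for $\beta$ is a labeling $\lambda'$ in the cell that equals $y$ on $\beta$ and has no label from $K$ on any other free branch. Thus a witness sends the same message as $\lambda_i$ and has the real opponents among its imaginary ones.

Call agent $i$ *exposed* if $\lambda_i$ is injective, lies in a cell, and has a witness for every designated branch.

**Claim 10.** *Each agent is exposed with probability at least $1-3\eta$.*

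*Proof.* Fix a cell and a designated branch $\beta$. Draw $\lambda'$ uniformly from the cell, let $y'$ be its restriction to $\beta$, and draw $z$ uniformly and independently.

Consider a node in another free branch. By the defining property of a cell, applied to these two branches, its label lies in $K(y',z)$ with probability at most $(1+\delta)^2w/|U|$. By (1) and a union bound, $(y',z)$ has a witness with probability at least $1-(1+\delta)^2\delta/2$.

The distribution of $(y',z)$ is pointwise at most $1+\delta$ times the uniform distribution. The real profile $(y,z)$ is uniform, even conditioned on the cell, because types are independent. It therefore has a witness with probability at least

$$\frac{1-(1+\delta)^2\delta/2}{1+\delta}\ge1-2\delta.$$

A union bound over the $G$ kinds gives failure probability at most $\eta$. Lying in no cell and being non-injective each have probability at most $\eta$, by Claim 9 and (1). ∎

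Now fix all labelings, and hence the allocation. For each level $\ell<L$, consider an auxiliary $n$-player game. Every player $j$ chooses an $\ell$-set $I_j$, and player $i$ receives $d_X(T_i)$, where $X=\bigcup_j\lambda_j(I_j)$.

Fix a mixed Nash equilibrium of this game, with expected payoffs $\sigma_{i,\ell}\ge0$. The sets $T_i$ are disjoint and $|X|\le nt^\ell\le D$. Lemma 4(a) therefore gives

$$\sum_i\sigma_{i,\ell}\le1+\eta. \tag{3}$$

**Claim 11.** *If agent $i$ is exposed, then the certified value of $T_i$ is at most $4\eta+\frac1L\sum_\ell\sigma_{i,\ell}$.*

*Proof.* Let $K=K(T_i)$. We choose a suitable kind and then bound the cost of $T_i$ under its witness.

*Choosing the filters.* Fix $\ell$. Draw $(I_j)_{j\ne i}$ from the equilibrium at level $\ell$, and put $Z=K\cap\bigcup_{j\ne i}\lambda_j(I_j)$. Let $Y$ be any set of the form $K\cap\lambda_i(I_i)$ for an $\ell$-set $I_i$. The equilibrium condition and Lemma 4(b) give

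$$\mathbb E[d_{Y\cup Z}(T_i)]\le\sigma_{i,\ell}+\eta.$$

There are at most $2^w$ such sets $Y$, and the random variables lie in $[0,2]$. By Hoeffding's inequality, the average of $H$ independent samples exceeds its mean by more than $\eta$ with probability at most $e^{-H\eta^2/2}=e^{-w}$. Hence there are $H$ samples of $(I_j)_{j\ne i}$ whose sets $Z_{\ell,1},\dots,Z_{\ell,H}$ satisfy

$$\frac1H\sum_{s=1}^H d_{Y\cup Z_{\ell,s}}(T_i)\le\sigma_{i,\ell}+2\eta\quad\text{for all such }Y. \tag{4}$$

By Lemma 6, we can choose filters with $Q_{\ell,s}\cap K=Z_{\ell,s}$.

*Choosing the color.* Let $W$ be the set of nodes in fixed branches whose label under $\lambda_i$ lies in $K$. Since $\lambda_i$ is injective, $|W|\le w$. Choose a common in-neighbor of the colors of the branches that meet $W$.

This color and the filters define a kind. Let $\beta$ be its designated branch, and let $\lambda'$ be a witness. By the choice of the color, $W\subseteq O_\beta$.

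*Bounding the cost.* Consider the game for $(T_i,\beta,\ell)$ under $\lambda'$. Suppose that Max has chosen $I$ and that $s$ has been drawn. Min takes those nodes of the $s$-th sample $(I_j)_{j\ne i}$ whose labels lie in $K$, and plays the set $M$ of their copies in $\beta$. This is legal, and $\lambda'(M)=Z_{\ell,s}$.

Let $J$ be any legal last move. We determine which labels from $K$ it carries under $\lambda'$.

- On the root and the fixed branches, $\lambda'$ agrees with $\lambda_i$. Moreover $J\cap W=I\cap W$, because $W\subseteq O_\beta$. These nodes contribute $Y=K\cap\lambda_i(\{o\}\cup(I\cap W))$.
- The nodes of $J\cap\beta$ contribute exactly $Z_{\ell,s}$, because they include $M$ and their labels lie in $Q_{\ell,s}$.
- The other free branches contribute nothing, because $\lambda'$ is a witness.

So $K\cap\lambda'(J)=Y\cup Z_{\ell,s}$. The set $\{o\}\cup(I\cap W)$ is an $\ell$-set and does not depend on $s$. Lemma 4(b) and (4) now give $\varphi^{\lambda'}_{\beta,\ell}(T_i)\le\sigma_{i,\ell}+3\eta$. Consequently,

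$$g_{\lambda'}(T_i)\le\operatorname{cost}_{\lambda'}(T_i)\le4\eta+\frac1L\sum_\ell\sigma_{i,\ell}.$$

The claim follows because $\lambda'$ and $\lambda_i$ send the same message. ∎

An agent who is not exposed has certified value at most 1. By Claims 10 and 11 and by (3), the certified welfare is at most $(1+\eta)+7n\eta\le1+8\varepsilon$. This proves Proposition 8. ∎

*Proof of Theorem 2, part 2.* Apply Lemma 1. The resulting protocol has at most $k2^b\le2^{2\Lambda}$ messages per agent. Using $v_\lambda\le Vg_\lambda+1$, $V/k=m$ and Proposition 8, we get

$$\mathrm{SW}\le(1+8\varepsilon)V+n(1+m+m\ln2)\le(1+8\varepsilon)V+2nm=(1+10\varepsilon)V.\qquad∎$$

### 4.4 Revenue

**Corollary 12.** *On the instance of Theorem 2, every Bayes-Nash equilibrium of a $b$-bit sealed-bid mechanism with $b\le2^{m/C}$ and voluntary participation has expected revenue at most $(1+10\varepsilon)V$. If the agents are risk neutral instead, then some $m$-bit mechanism with voluntary participation has expected revenue at least $(1-6\varepsilon)nV$ in every Bayes-Nash equilibrium.*

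*Proof.* Under voluntary participation, equilibrium certainty equivalents are non-negative. The revenue is then at most $\mathrm{SW}$, which proves the first statement.

For the second statement, let each agent either stay out or name a label $u$. An agent who names $u$ pays $(1-5\varepsilon)V$ and receives the items of $A_u$ that lie in no set named by another agent.

By the calculation for part 1 of Theorem 2, naming her root label gives agent $i$ value at least $(1-3\varepsilon)V$, unless another agent's bid occurs in $\lambda_i$. The other bids are independent of $\lambda_i$, so this event has probability at most $\varepsilon^2$. By Markov's inequality, its conditional probability is at most $\varepsilon$ for at least a $1-\varepsilon$ fraction of her types. These types can obtain expected value at least $(1-4\varepsilon)V$, so they do not stay out. ∎

The uninsured risk can thus also prevent efficient trade. Suppose that the items cost $nV/2$ to produce and that the seller must break even in expectation. With short sealed bids and voluntary participation, she can serve the risk-averse agents with probability at most $3/n$. She could always serve risk-neutral ones.

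## 5 Refunds Limit the Loss to $O(\log\log m)$ (Main Result 2)

Both of our positive results let agents request sets at item prices. For $q\in(0,1)$, let $f(q)$ be the maximum of $\sum_i\mathbb E[v_i(S_i)]$ over randomized maps $\theta_i\mapsto S_i$ such that each item $j$ has *load* $\sum_i\Pr[j\in S_i]$ at most $q$.

We have $f(q)\ge q\cdot\mathrm{OPT}$. To see this, let each type sample her bundle in the optimal allocation and keep it with probability $q$.

Let $\mathcal X_q$ be the set of profiles $x=(x_1,\dots,x_n)$ of distributions over item sets in which all loads are at most $q$. Below, $u_{\theta_i}(S,x,z)$ will be the expected utility from requesting $S$ at price $z$ when the other requests are drawn from $x$.

**Lemma 13.** *Suppose that $u_{\theta_i}(S,x,z)$ is continuous in $x\in\mathcal X_q$ and $z\ge0$, and that $u_{\theta_i}(S,x,z)<u_{\theta_i}(\emptyset,x,0)$ for $z\ge2^B$. Then there are prices $\pi\in\mathbb R^m_{\ge0}$ and randomized maps $\theta_i\mapsto S_i$, inducing a profile $x\in\mathcal X_q$, such that*

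- *every type requests only maximizers of $u_{\theta_i}(S,x,\pi(S))$, and*
- *$\sum_i\mathbb E[\pi(S_i)]=q\,\pi([m])$.*

*Proof.* Take arbitrary request maps, with loads $\rho_j$. Define $x\in\mathcal X_q$ by keeping each request with probability $q/\max\{q,\max_j\rho_j\}$ and replacing it by $\emptyset$ otherwise. This profile depends continuously on the maps.

Let each type choose a distribution over the maximizers of $u_{\theta_i}(S,x,\pi(S))$. Let a further player choose $\pi\in[0,2^B]^m$ to maximize $\sum_j\pi_j(\rho_j-q)$. Kakutani's theorem gives a fixed point.

If $\rho_j>q$ at this point, then $\pi_j=2^B$ and nobody requests $j$, a contradiction. Hence $x$ is the profile induced by the maps. If $\rho_j<q$, then $\pi_j=0$, which gives the second property. ∎

**Theorem 14.** *For every instance, there is a $\max\{m,B\}$-bit sealed-bid mechanism with a Bayes-Nash equilibrium satisfying $\mathrm{SW}\ge\mathrm{OPT}/(2\lceil\log\log2m\rceil+4)$.*

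*Proof.* We use the best of several mechanisms.

*Prices with refunds.* Fix $q$. By linear programming duality, there is a vector $y\in\mathbb R^m_{\ge0}$ with

$$f(q^2)=q^2y([m])+\sum_i\mathbb E[s_i],\qquad\text{where } s_i=\max_S\big(v_i(S)-y(S)\big).$$

The mechanism has parameters $x\in\mathcal X_q$ and $\pi$. Each agent requests a set $S_i$. Let $X_i\subseteq S_i$ consist of the items that someone else has also requested. Agent $i$ receives $S_i\setminus X_i$ and pays

$$\pi(S_i)+e_i(S_i,x)-y(X_i).$$

Here $y(X_i)$ is a refund for the lost items. The premium $e_i(S_i,x)\le q\,y(S_i)$ is the expected refund when the other requests are drawn from $x$.

The resulting expected utilities are continuous. At a price of at least $2^B$, the expected payoff is negative, so by Jensen's inequality the agent prefers the empty request. Lemma 13 thus provides $x$, $\pi$ and an equilibrium with expected revenue $q\,\pi([m])$.

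By subadditivity, $v_i(S\setminus X)+y(X)\ge v_i(S)-s_i$ for every $X\subseteq S$. Requesting $S$ therefore guarantees a payoff of at least $v_i(S)-s_i-q\,y(S)-\pi(S)$ in *every* outcome. This is a lower bound on the agent's equilibrium certainty equivalent. Averaging it over a solution that attains $f(q)$ and adding the revenue gives

$$\mathrm{SW}\ge f(q)-\sum_i\mathbb E[s_i]-q^2y([m])=f(q)-f(q^2).$$

*Selling all items together.* Each agent reports a value $r_i\in\{0,\dots,2^B-1\}$ for $[m]$, and the highest report wins. Let $\gamma_i(r)=\mathbb E[(r-\max_{i'\ne i}v_{i'}([m]))^+]$. Every agent $i$ receives $\gamma_i(r_i)$, and the winner also pays her report. This is the second-price auction with insurance [8, 6].

Against truthful opponents, every report has the same expected payoff as in the second-price auction. The truthful report has a deterministic payoff. By Jensen's inequality, truthful reporting is an equilibrium, and its welfare is $\mathbb E[\max_iv_i([m])]$.

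This welfare is at least $f(q)/2$ whenever $q\le1/(2m)$. Indeed, in a solution that attains $f(q)$, the expected number of nonempty sets is at most $1/2$. So, independently of $(\theta_i,S_i)$, all other sets are empty with probability at least $1/2$.

*Combining the bounds.* Let $q_a=2^{-2^a}$ and $r=\lceil\log\log2m\rceil$, so that $q_r\le1/(2m)$. Then

$$\frac{\mathrm{OPT}}2\le f(q_0)=\sum_{a=0}^{r-1}\big(f(q_a)-f(q_a^2)\big)+f(q_r).$$

The right-hand side is at most $r+2$ times the largest welfare obtained above. ∎

## 6 A Second Round Gives a Factor of $2+\varepsilon$ (Main Result 3)

With a second round, the mechanism can show each agent two equally likely bundles and offer her a fair bet on which one she will get. The bet costs the seller nothing in expectation, so he does not need to verify her values.

**Theorem 15.** *For every instance and every $q\in(0,1)$, there is a two-round mechanism with a Bayes-Nash equilibrium satisfying $\mathrm{SW}\ge q\cdot\mathrm{OPT}/2$. Each agent sends $m$ bits in the first round and $B+1$ bits in the second.*

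*Proof.* Fix $x\in\mathcal X_q$. Take the infinite $n$-ary tree, and attach to each edge leading to an $i$-th child an independent set drawn from $x_i$. For each item $j$, let $Z_j$ be the length of the longest downward path from the root whose sets all contain $j$.

We have $\Pr[Z_j\ge d]\le q^d$. Hence $Z=(Z_j)_{j\in[m]}$ is almost surely finite, and its law $\nu_x$ is a uniform limit of truncations that are continuous in $x$. By construction, if $S_i\sim x_i$ and $Z^i\sim\nu_x$ are all independent, then

$$\big(\max\{1+Z^i_j: i\text{ with }j\in S_i\}\big)_{j\in[m]}\sim\nu_x, \tag{5}$$

where $\max\emptyset=0$.

*First round.* Each agent requests a set $S_i$. For each $i$, the mechanism independently draws $Z^i\sim\nu_x$ and a dummy pair $(\tilde S_i,\tilde Z^i)\sim x_i\times\nu_x$. Let $Y^i$ be the vector in (5), computed with the dummy pair in place of $(S_i,Z^i)$. Put

$$T_i=\{j\in S_i:Z^i_j\ge Y^i_j\},\qquad T_i'=\{j\in S_i:Y^i_j\ge Z^i_j\}.$$

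Agent $i$ will receive $T_i$. These sets are disjoint, since $j\in T_i\cap T_{i'}$ would imply both $Z^i_j\ge1+Z^{i'}_j$ and $Z^{i'}_j\ge1+Z^i_j$. Moreover, $T_i\cup T_i'=S_i$.

*Second round.* The mechanism privately shows $T_i$ and $T_i'$ to agent $i$, in uniformly random order. She names a multiple $\zeta$ of $1/2$ with $|\zeta|<2^{B-1}$. She pays $\pi(S_i)+\zeta$ if the first set shown is $T_i$, and $\pi(S_i)-\zeta$ otherwise. Her choice affects nobody else.

*Analysis.* Suppose that the other requests are drawn from $x$. By (5), $Y^i$ and $Z^i$ are independent and identically distributed. So, whatever agent $i$ requests and sees, each of the two positions is equally likely to hold $T_i$. Every bet is therefore fair.

Let $u_{\theta_i}(S,x,z)$ be her expected utility when she bets optimally. It is continuous in $x$ and $z$, and the other hypothesis of Lemma 13 again follows from Jensen's inequality. We obtain $x$, $\pi$ and an equilibrium with expected revenue $q\,\pi([m])$.

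An agent can request any set $S$ and then choose $\zeta$ as her value for the first set shown minus her value for the second, divided by two. In every outcome, her payoff is then

$$\frac{v_i(T_i)+v_i(T_i')}2-\pi(S)\ge\frac{v_i(S)}2-\pi(S).$$

Averaging over a solution that attains $f(q)$ and adding the revenue gives $\mathrm{SW}\ge f(q)/2\ge q\cdot\mathrm{OPT}/2$. ∎

Main Result 3 follows by taking $q=2/(2+\varepsilon)$.

## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 4

Put each item into each set $A_u$ independently with probability $1/k$. For $X\subseteq U$, define the function $\psi_X=\prod_{u\in X}(k\mathbf 1_{A_u}-1)$ on $[m]$. Let $\langle\cdot,\cdot\rangle$ denote the average of the product over $[m]$. Then

$$d_X(S)=\sum_{Y\subseteq X}\langle\mathbf 1_S,\psi_Y\rangle. \tag{6}$$

Let $\tau=k^{-2D}$. For distinct sets $X,Y$ of size at most $D$, the quantity $\langle\psi_X,\psi_Y\rangle$ is an average of $m$ independent variables with mean zero and absolute value at most $k^{2D}$. By Hoeffding's inequality, its absolute value exceeds $\tau^2/2$ with probability at most $2\exp(-m/(8k^{12D}))$.

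The number of such pairs is at most $|U|^{4D}\le\exp(m/(16k^{12D}))$. Since $m\ge k^{14D}$, a union bound shows that some choice of the sets satisfies $|\langle\psi_X,\psi_Y\rangle|\le\tau^2/2$ for all pairs. Fix this choice.

Part (a) follows from (6), because $\psi_\emptyset=1$ and $2^D\tau^2/2\le\eta$.

For part (b), call $Y$ *heavy* if $|Y|\le D$ and $|\langle\mathbf 1_T,\psi_Y\rangle|\ge\tau$. Suppose that there are $r$ heavy sets. Summing their functions with suitable signs and applying the Cauchy–Schwarz inequality gives

$$r^2\tau^2\le\Big\|\sum_{Y\text{ heavy}}\pm\psi_Y\Big\|^2\le rk^{2D}+r^2\tau^2/2.$$

Hence $r\le2k^{6D}$. Let $K(T)$ be the union of the heavy sets. It has at most $2Dk^{6D}\le w$ elements. By (6), the difference $d_X(T)-d_{X\cap K(T)}(T)$ is a sum of at most $2^D$ terms, none of which comes from a heavy set. Its absolute value is at most $2^D\tau\le\eta$. ∎

### A.2 Proof of Lemma 5

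The vertices are the tuples $Z=(Z_0,\dots,Z_k)$ of subsets of $[w^{k+1}]$ with $|Z_0|=1$, and with $|Z_s|\le w^s$ and $Z_0\cap Z_s=\emptyset$ for $s\ge1$. There are at most $2^{(k+1)w^{k+1}}\le2^{w^{k+2}}$ of them. There is an arc from $Z$ to $Z'$ if $Z'_s\subseteq Z_{s+1}$ for all $s<k$.

A walk of length $r\in[k]$ from $Z$ to $Z'$ implies $Z'_0\subseteq Z_r$. Hence $Z'\ne Z$.

Given at most $w$ vertices, let $Z_{s+1}$ be the union of their $s$-th components, for each $s<k$. These sets have at most $w+\dots+w^k<w^{k+1}$ elements in total. Let $Z_0$ consist of an element outside all of them. Then $Z$ is a common in-neighbor. ∎

### A.3 Proof of Lemma 6

Draw $2^wm$ uniformly random subsets of $U$. A given pair $(Z,K)$ is served by none of them with probability at most $(1-2^{-w})^{2^wm}\le e^{-m}$. The number of pairs is at most $(2|U|+1)^w\le2^m$, so a union bound completes the proof. ∎

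## B Calculations

We verify inequality (1). Since $LH\le w^2$ and $m\ge C^4$, Lemmas 5 and 6 give

$$\log G\le w^{k+2}+w^2(w+\log m)\le C\log m\le m/C.$$

So $G\le\Lambda$. Moreover, $\Lambda\ge2^{C^3}\ge4wk$. It follows that $R=\lceil6kG\Lambda\rceil\le\Lambda^3$, that the tree has arity at most $\Lambda^5$, and that $N\le\Lambda^{5L+5}$. Therefore

$$\frac{2wN^2}\delta=4wkGN^2\le\Lambda^{10L+12}\le\Lambda^{C/(2w^2)}=2^{m/(2w^2)}\le|U|.$$

Finally, $\log C=7(k+3)D\log k$ and $D=(nk)^L+1$. Hence

$$\log\log C=O(L\log(nk))=O\big(n\varepsilon^{-2}\log(n/\varepsilon)\big),$$

as stated in Theorem 2.
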